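# Function Values versus Derivatives in Rank-Correlation Matching for Normal Copulas with Discrete Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a normal copula to two discrete marginals and a target rank correlation amounts to finding the zero of a function $f$ whose derivative is much cheaper to compute than $f$ itself. We determine how far derivatives can replace function values. We consider deterministic methods that see the marginals only through $f$, its derivatives, and a few known constants. They must achieve correlation error $\epsilon$ for all marginals bounded away from degeneracy. For each fixed $k\ge0$, the best method allowed $k$ evaluations of $f$ needs $\Theta\big((\ln 1/\epsilon)^{2/(2k+1)}\big)$ derivative evaluations in the worst case. With no limit on $k$, a total of $\Theta(\ln\ln 1/\epsilon)$ evaluations is necessary and sufficient. The lower bounds hold even when one marginal is Bernoulli and the other has finite support. They rest on a construction of marginals whose correlation function agrees exactly with a prescribed analytic function wherever the method evaluates it.

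**Key Words:** NORTA; rank correlation; root finding; worst-case complexity; simulation.

## 1 Introduction

This paper studies the work needed to fit a normal copula to discrete marginals. We first recall the fitting problem. Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$ and density $\phi_\rho$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $X_l=F_l^{-1}(\Phi(Z_l))$. Write $\mu_l$ and $\sigma_l$ for the mean and standard deviation of $F_l(X_l)$, and $r_X(\rho)=\mathrm{Corr}(F_1(X_1),F_2(X_2))$. Matching a target $\tilde r\in(r_X(-1),r_X(1))$ means finding the zero of

$$f(\rho)=\sigma_1\sigma_2\,[r_X(\rho)-\tilde r].$$

Avramidis, Channouf and L'Ecuyer (2006), henceforth ACL, observed that $f$ is a sum of bivariate normal integrals, whereas $f'$ is a sum of exponentials. In their implementation, $f'$ was about 12 times cheaper. They proposed three methods that exploit this. NI2B integrates $f'$ numerically and never evaluates $f$, NI2A integrates after one evaluation of $f$, and NI3 is a safeguarded Newton method.

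For error $\epsilon$, ACL estimate that the first two need a number of evaluations that grows as a power of $1/\epsilon$, and they give no error guarantee. For NI3 they obtain $O(\ln 1/\epsilon)$ iterations, assuming a bound on $f'$; their Proposition 3 shows that $f'$ can be unbounded. We ask what the best possible rates are.

To make the question precise, fix $\sigma_0\in(0,1/16]$. An *instance* consists of a target $\tilde r$ as above and two discrete marginals with $\sigma_1\sigma_2\ge\sigma_0$. As in ACL, each support, finite or not, can be indexed by integers in increasing order.

A *method* is a deterministic adaptive procedure that is given $\epsilon$, $\tilde r$, the $\mu_l$ and $\sigma_l$, and the values $f(0)$ and $f(\pm1)$, which involve no normal integrals. It may request $f(\rho)$ or $f'(\rho)$ at any $\rho\in(-1,1)$. Repeating a derivative request at the same point returns the next higher derivative. Answers are exact, and all other computation is free. On every instance, the method must return $\bar\rho$ with $|r_X(\bar\rho)-\tilde r|\le\epsilon$.

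Let $N_k(\epsilon)$ be the smallest budget of derivative evaluations that suffices when at most $k$ evaluations of $f$ are allowed. Let $P(\epsilon)$ be the smallest sufficient budget of calls when each call returns the pair $(f(\rho),f'(\rho))$.

Earlier work is of two kinds. On correlation matching, Avramidis (2014) controls the error caused by truncating infinite supports. Xiao (2016) replaces the linear-correlation function by a Taylor polynomial at zero, with an empirically chosen degree. We know of no lower bound on $N_k$ or $P$ in this literature.

In numerical analysis, Brent (1975) showed that one function value and $M$ derivative values per iteration give local order of convergence $2M$. Brent, Winograd and Wolfe (1973) proved that locally convergent schemes based on pairs $(f,f')$ have order at most 3. Optimal $N$-point quadrature of bounded analytic functions, up to the boundary of their domain, has error $\exp(-\Theta(\sqrt N))$, with lower bounds given by squared Blaschke products (Bojanov, 1974; Andersson, 1980). We use ideas from all three. They do not settle our question, because local orders are not uniform over the marginals, and the known extremal functions do not come from discrete distributions.

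Our main contribution is the following. With $L=\ln(1/\epsilon)$, for fixed $k\ge0$ and $\epsilon\to0$,

$$N_k(\epsilon)=\Theta\big(L^{2/(2k+1)}\big),\qquad (1-o(1))\log_3L\le P(\epsilon)\le3\log_2L+O(1).\tag{1}$$

Thus each of the rates in ACL can be improved exponentially, and (1) says where the improvement stops. Derivatives alone cost order $L^2$. One function value reduces this to $L^{2/3}$, and two reduce it to $L^{2/5}$. The placement of the value matters: at the point used by NI2A, the cost remains of order $L^2$ whatever the integration rule.

A second contribution is the construction behind the lower bounds. A rank-correlation function is hard to perturb, because the same probabilities determine the weights and the locations of the terms of $f'$. We show that a large convex family of perturbations can nevertheless be reproduced exactly, at any $n$ points, by marginals with finite support.

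Section 2 gives background, uniform bounds on the derivative, and the construction. Section 3 gives methods that attain the upper bounds in (1). Section 4 proves the lower bounds.

## 2 Mathematical properties

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\sigma_0$ in Sections 2.2 and 3, and are absolute elsewhere.

### 2.1 Background

Let $\nu_l$ be the measure formed by the jumps of the step function $F_l\circ F_l^{-1}\circ\Phi$. Its total mass is at most 1. Theorem 1 collects the known results that we use.

**Theorem 1**

1. *(ACL, Theorem 1, Proposition 1 and Corollary 1.) The function $f$ is continuous and strictly increasing on $[-1,1]$, $r_X(0)=0$, and $f'(\rho)=\iint\phi_\rho\,d\nu_1d\nu_2$ for $|\rho|<1$.*
2. *(Borwein and Erdélyi, 1996.) If $S(\lambda)=a_0+\sum_{j=1}^ma_je^{s_j\lambda}$ with real $a_j,s_j$, then for $a<\lambda<b$,*
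$$|S'(\lambda)|\le\frac{2m-1}{\min(\lambda-a,\,b-\lambda)}\max_{[a,b]}|S|.$$
3. *(Hermite's remainder formula.) Let a function be analytic and bounded by $K$ on a disk of radius $d$, centered at the midpoint of an interval of length $\ell\le d$. Its polynomial interpolant at $M$ points of the interval has error at most $2K(2\ell/d)^M$ there.*
4. *(Kakutani, 1941.) A correspondence from a nonempty compact convex subset of $\mathbb R^p$ to itself, with closed graph and nonempty convex values, has a fixed point.*
5. *(Miranda, 1940.) A continuous map from a $p$-dimensional box to $\mathbb R^p$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces orthogonal to the $i$-th axis.*

By letting exponents coalesce, part 2 extends to $S=\sum_jP_j(\lambda)e^{s_j\lambda}$, where the $P_j$ are polynomials with $\sum_j(1+\deg P_j)\le m$.

### 2.2 Uniform bounds on the derivative

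Put $G(\tau)=f(\tanh\tau)$. For a point $(x,y)$, let $a=(x-y)^2/8$, $b=(x+y)^2/8$, and

$$q(\tau)=a(1+e^{2\tau})+b(1+e^{-2\tau}).$$

Part 1 of Theorem 1 becomes

$$G'(\tau)=\frac{H(\tau)}{2\pi\cosh\tau},\qquad H(\tau)=\iint e^{-q(\tau)}d\nu_1(x)\,d\nu_2(y).\tag{2}$$

On the strip $|\mathrm{Im}\,\tau|<\pi/4$ we have $\mathrm{Re}\,q\ge0$, so $H$ is analytic there and $|H|\le1$. In particular, $0<G'(\tau)\le e^{-|\tau|}/\pi$ for real $\tau$. Let

$$\Omega=\{\zeta:\ |\mathrm{Im}\,\zeta|\le\min(\mathrm{Re}\,\zeta,1)/2\}.$$

**Proposition 1**

*(a) For $\tau\ge0$ and $\zeta\in\Omega$, we have $|G'(\tau+\zeta)|\le Ce^{-\mathrm{Re}\,\zeta}G'(\tau)$.*

*(b) There is $c_1\in(0,1]$ such that, if $L\ge4$, $\tau$ is real, $G'(\tau)\ge e^{-2L}$ and $|\zeta|\le c_1/L$, then $|G'(\tau+\zeta)-G'(\tau)|\le G'(\tau)/2$.*

**Proof.** Choose $z$ with $\mathbb P(|Z_1|>z)=3\sigma_0^2$. Since $\sigma_1,\sigma_2\le1/2$,

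$$4\sigma_0^2\le\sigma_l^2\le\nu_l([-z,z])^2+\mathbb P(|Z_1|>z),$$

so $\nu_l([-z,z])\ge\sigma_0$. For $\tau\ge0$ we have $q(\tau)\le z^2e^{2\tau}$ on $[-z,z]^2$. Hence

$$H(\tau)\ge\sigma_0^2\exp(-z^2e^{2\tau}).\tag{3}$$

For $\zeta\in\Omega$, we have $\mathrm{Re}\,e^{2\zeta}\ge1$ and $\mathrm{Re}\,e^{-2\zeta}\ge0$. Therefore

$$\mathrm{Re}\,q(\tau+\zeta)\ge q(\tau)-be^{-2\tau}\ge b.$$

Points with $b\le z^2e^{2\tau}$ contribute at most $e^{z^2}H(\tau)$ to $|H(\tau+\zeta)|$. By (3), the other points contribute at most $H(\tau)/\sigma_0^2$. Part (a) follows from (2) and $|\cosh(x+iy)|\ge\cosh x\cos y$.

For (b), let $|\zeta|\le1/L$. Then $|q(\tau+\zeta)-q(\tau)|\le(e^{2|\zeta|}-1)q(\tau)\le3q(\tau)/L$. Hölder's inequality and $H(\tau)\ge e^{-2L}$ give

$$|H(\tau+\zeta)|\le H(\tau)^{1-3/L}\le e^6H(\tau).$$

Thus $|G'(\tau+\zeta)|\le CG'(\tau)$ on this disk. Schwarz's lemma gives $|G'(\tau+\zeta)-G'(\tau)|\le CL|\zeta|G'(\tau)$. □

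### 2.3 Marginals with prescribed values and derivatives

Here and in Section 4, $X_1$ is Bernoulli(1/2), so $\sigma_1=1/4$. A partition of $(0,1]$ into finitely many intervals, called *cells*, defines a distribution $F_2$ whose successive probabilities are the cell lengths. The function $h=F_2\circ F_2^{-1}$ maps each cell to its right endpoint.

Put $\kappa=\rho/\sqrt{1-\rho^2}$, and define the kernels

$$R_{\kappa,i}(u)=\frac{\partial^i}{\partial\kappa^i}\Big[\Phi\big(\kappa\Phi^{-1}(u)\big)-\tfrac12\Big],\qquad R_{\infty,0}(u)=\tfrac12\,\mathrm{sign}(u-\tfrac12).$$

They are square integrable and satisfy $R(1-u)=-R(u)$. Conditioning on $Z_2$ gives

$$r_X(\rho)=\frac{2\Gamma_h(\kappa)}{\sigma_2},\qquad\Gamma_h(\kappa)=\int_0^1R_{\kappa,0}\,h\,du.\tag{4}$$

Since $\Gamma_h$ is odd, we consider only $\kappa\in[0,\infty]$. Put $m_j(h)=\int_0^1(h(u)-u)^jdu$. Because $R_{1,0}(u)=u-1/2$,

$$\mu_2=\tfrac12+m_1(h),\qquad\mu_2^2+\sigma_2^2=\tfrac16+m_1(h)+m_2(h)+2\Gamma_h(1).\tag{5}$$

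Fix an integer $n\ge2$. An *evaluation set* is a set $Q$ of at most $n$ kernel indices $(\kappa,i)$, including $(1,0)$ and $(\infty,0)$, such that $(\kappa,i)\in Q$ and $i\ge2$ imply $(\kappa,i-1)\in Q$. Let $\mathcal V$ be the span of its kernels.

**Blocks.** On $(1/2,1)$, use the coordinates $y=\Phi^{-1}(u)$ and $\lambda=y^2/2$. Put $\lambda_i=2^i$ for $i\le0$ and $\lambda_i=i+1$ for $i\ge0$. Let $E_i=(\lambda_i,\lambda_{i+1}]$, and let $Y_i$ and $U_i$ be the corresponding intervals in $y$ and $u$.

The derivatives $dy/d\lambda=(2\lambda)^{-1/2}$ and $du/d\lambda=e^{-\lambda}/(2\sqrt{\pi\lambda})$ vary by bounded factors on any three consecutive intervals. Consequently, neighboring intervals have comparable lengths in each coordinate, and for $u\in U_i$,

$$c\sqrt\lambda\,e^{-\lambda}/(1+\lambda)\le|U_i|\le C(u-\tfrac12).\tag{6}$$

Divide each $U_i$ into $J$ equal *blocks*, and let $\ell(u)$ be the length of the block containing $u$. Write $\mathrm{osc}_IR=\sup_IR-\inf_IR$. Summing over blocks $I$, define

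$$\|R\|=\int_{1/2}^1\ell\,|R|\,du,\qquad\mathrm{osc}(R)=\sum_I|I|^2\,\mathrm{osc}_IR.$$

The next estimate holds however closely the evaluation points cluster, and however near they are to $\rho=1$.

**Lemma 1** *For every evaluation set and every $R\in\mathcal V$, we have $\mathrm{osc}(R)\le Cn^2\|R\|/J$.*

**Proof.** For $y>0$, we have $dR/dy=S(\lambda)$, where $S$ is a linear combination of the functions $\partial_\kappa^i(\kappa e^{-\kappa^2\lambda})$ with $(\kappa,i)\in Q$ and $\kappa<\infty$. Part 2 of Theorem 1 applies with $m=2n$. Put $A_i=\sup_{E_i}|S|$ and $A_i^*=A_{i-1}+A_i+A_{i+1}$. Then $|S'|\le C_1nA_i^*/|E_i|$ on $E_i$.

We claim that for $0<\theta<1$,

$$A_i|Y_i||U_i|\le C\theta^{-2}\int_{U_i}|R|\,du+2C_1n\theta A_i^*|Y_i||U_i|.\tag{7}$$

This is immediate if $A_i\le2C_1n\theta A_i^*$. Otherwise, $|S|\ge A_i/2$ on a subinterval of $E_i$ of length $\theta|E_i|$. Its image in $U_i$ has length at least $c\theta|U_i|$, and on that image $|dR/du|\ge cA_i|Y_i|/|U_i|$. The integral of $|R|$ over the image is thus at least $c\theta^2A_i|Y_i||U_i|$, which proves (7).

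The sum $\Sigma=\sum_iA_i|Y_i||U_i|^2$ is finite, since $S$ grows at most polynomially. Multiply (7) by $|U_i|$ and sum over $i$. The last terms contribute at most $Cn\theta\Sigma$, which is at most $\Sigma/2$ for $\theta=c/n$. Hence $\Sigma\le Cn^2J\|R\|$. Finally, the variation of $R$ on $U_i$ is at most $A_i|Y_i|$, so $\mathrm{osc}(R)\le\Sigma/J^2$. □

Fix $J=C_0n^2$, with an absolute integer $C_0\ge1000$ so large that $\mathrm{osc}(R)\le\|R\|/200$ and $\ell(u)\le u-1/2$.

**Cells.** To *cut* an interval of length $\ell$ with parameter $t\in(0,1/4]$ means to divide it into cells of lengths $\theta\ell$ and $(1-\theta)\ell$, in that order, where $\theta\le1/2$ and $\theta(1-\theta)=t$. The contributions of this interval to $m_1$ and $m_2$ are

$$(\tfrac12-t)\ell^2\quad\text{and}\quad(\tfrac13-t)\ell^3.\tag{8}$$

Given numbers $\beta_I\in[-1/16,1/16]$, cut each block $I$ with parameter $1/8-\beta_I$. Cut its mirror image about $1/2$ with parameter $1/8+\beta_I$. Let $h_\beta$ be the step function of this countable partition. Since (8) is affine in $t$, neither $m_1(h_\beta)$ nor $m_2(h_\beta)$ depends on $\beta$.

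Write $\Gamma_0=\Gamma_{h_0}$. Let $\mu_*$ and $\sigma_*$ be the mean and standard deviation of $h_0$ on $(0,1)$. Since $0\le h_0(u)-u\le1/2000$, we have $\sigma_*>1/4$.

Let $\mathcal R$ be the set of real rational functions $\Psi$ with $|\Psi(s)|\le|1+s|^{-3}$ for $\mathrm{Re}\,s\ge0$. For $\Psi\in\mathcal R$, put

$$\Delta_\Psi(\kappa)=\int_0^\kappa\Psi(x^2+3)\,dx.$$

Let $\gamma=c_2/n^2$. We call $\Gamma=\Gamma_0+\gamma\Delta_\Psi$ *admissible* if $\Psi\in\mathcal R$ and $\Delta_\Psi(1)=\Delta_\Psi(\infty)=0$.

**Proposition 2** *If the absolute constant $c_2>0$ is small enough, every admissible $\Gamma$ has the following properties.*

*(a) For $\kappa\ge0$, we have $c(1+\kappa)^{-3}\le\Gamma'(\kappa)\le(1+\kappa^2)^{-1}$.*

*(b) For every evaluation set $Q$, there is an $F_2$ with finite support such that $\mu_2=\mu_*$, $\sigma_2=\sigma_*$, and $\Gamma_h^{(i)}(\kappa)=\Gamma^{(i)}(\kappa)$ for all $(\kappa,i)\in Q$.*

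**Proof.** We have

$$\Gamma_0'(\kappa)=\int_0^\infty y\,\phi(\kappa y)\phi(y)\,\big[h_0(\Phi(y))-h_0(\Phi(-y))\big]\,dy.$$

The bracket lies between $\Phi(y)-1/2$ and 1, because $\ell(u)\le u-1/2$. Thus $\Gamma_0'(\kappa)\le1/(2\pi(1+\kappa^2))$. Restricting the integral to $y\le1/(1+\kappa)$ gives $\Gamma_0'(\kappa)\ge c(1+\kappa)^{-3}$. Since $|\Delta_\Psi'(\kappa)|\le(\kappa^2+4)^{-3}$, part (a) follows. We prove (b) in four steps.

*Step 1: the required change is a small functional on $\mathcal V$.* Put

$$\chi(\lambda)=\frac1{2\pi}\int_{-\infty}^\infty e^{it\lambda}\Psi(it)\,dt.$$

This real function vanishes for $\lambda\le0$, has Laplace transform $\Psi$, and is Lipschitz with constant $1/\pi$. Let $W(u)=2\pi\gamma e^{-2\lambda}\chi(\lambda)$ on $(1/2,1)$. By (6), $|W|\le2\gamma\lambda e^{-2\lambda}\le\ell/16$ if $c_2$ is small.

The functional $\Lambda(R)=\int_{1/2}^1RW\,du$ therefore satisfies $|\Lambda(R)|\le\|R\|/16$. Moreover,

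$$\Lambda(R_{\kappa,1})=\gamma\int_0^\infty e^{-(\kappa^2+3)\lambda}\chi(\lambda)\,d\lambda=\gamma\Psi(\kappa^2+3).$$

Integrating and differentiating in $\kappa$ gives $\Lambda(R_{\kappa,i})=(\Gamma-\Gamma_0)^{(i)}(\kappa)$. The case $(\infty,0)$ follows by dominated convergence.

*Step 2: the effect of $\beta$ is nearly linear.* Put $T_\beta(R)=2\sum_I\beta_I|I|\int_IR\,du$. By (8), $h_\beta-h_0$ has integral $\beta_I|I|^2$ over $I$ and $-\beta_I|I|^2$ over the mirror image of $I$. Its absolute value is at most $|I|$ on both. Replacing $R$ by its average on each of these intervals gives

$$\Big|\int_0^1R\,(h_\beta-h_0)\,du-T_\beta(R)\Big|\le2\,\mathrm{osc}(R)\le\|R\|/100.$$

We also have $\sup_\beta T_\beta(R)\ge(\|R\|-\mathrm{osc}(R))/8\ge0.12\|R\|$.

*Step 3: passage to finite support.* Keep only the blocks in the $U_i$ with $|i|\le i_0$, and their mirror images. Make each of the four remaining intervals a single cell. Now $\beta$ ranges over a finite-dimensional cube $\mathcal C$, with the discarded coordinates set to zero.

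This changes $m_1$ and $m_2$ by amounts that do not depend on $\beta$ and tend to zero as $i_0\to\infty$. To restore them, fix two blocks of different lengths $\ell_1,\ell_2$. Add $t_j$ to the cutting parameters of the $j$-th block and of its mirror image. By (8), we must solve a linear system with columns proportional to $(\ell_j^2,\ell_j^3)$. It is nonsingular, and its solution tends to zero.

Call the resulting step function $\tilde h_\beta$. It has the same $m_1$ and $m_2$ as $h_0$, and it is continuous in $\beta$ as an element of $L^2$. As $i_0\to\infty$, $\tilde h_\beta-h_\beta\to0$ in $L^2$, uniformly in $\beta$. On the finite-dimensional space $\mathcal V$, the norm $\|\cdot\|$ is equivalent to the $L^2$ norm. Thus, for large $i_0$, the functional $\Lambda_\beta(R)=\int_0^1R\,(\tilde h_\beta-h_0)\,du$ satisfies

$$|\Lambda_\beta(R)-T_\beta(R)|\le\|R\|/50,\qquad\max_{\beta'\in\mathcal C}T_{\beta'}(R)\ge\|R\|/10\tag{9}$$

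for all $\beta\in\mathcal C$ and $R\in\mathcal V$.

*Step 4: exact matching.* By (9) and the separation theorem, the compact convex set $\{T_{\beta'}:\beta'\in\mathcal C\}$ contains every functional on $\mathcal V$ of norm at most $1/10$. Since $1/16+1/50<1/10$, the set

$$\{\beta'\in\mathcal C:\ T_{\beta'}=\Lambda-(\Lambda_\beta-T_\beta)\text{ on }\mathcal V\}$$

is nonempty for each $\beta\in\mathcal C$. This correspondence has convex values and a closed graph. At a fixed point, $\Lambda_\beta=\Lambda$ on $\mathcal V$, so $h=\tilde h_\beta$ has the prescribed values and derivatives. In particular $\Gamma_h(1)=\Gamma_0(1)$, and (5) gives $\mu_2=\mu_*$ and $\sigma_2=\sigma_*$. □

The marginals obtained satisfy $\sigma_1\sigma_2>1/16$, so they are allowed for every $\sigma_0$.

## 3 Solution methods

We assume that $\epsilon$ is small and $\tilde r>0$. The case $\tilde r=0$ is trivial. For $\tilde r<0$, use $-G(-\tau)$, which exchanges $a$ and $b$ in Section 2.2.

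Put $\delta=f(1)$. If $\delta\le\sigma_0\epsilon$, return $\bar\rho=1$. Otherwise, let $\tau^*>0$ be the zero of $G$, so that $\int_{\tau^*}^\infty G'=\delta$. By (2), $\tau^*\le2L$. By Proposition 1(a), $G'(\tau^*)\ge c\delta\ge e^{-2L}$. With $\omega=c_1/L$, Proposition 1(b) and monotonicity give

$$|G(\tau)|\ge\tfrac12G'(\tau^*)\min(|\tau-\tau^*|,\omega)\quad\text{for all real }\tau.\tag{10}$$

The method has integer parameters $D$ and $M$, and three stages. Only the last stage evaluates $f$.

**Stage 1: Finding the scale of the root.** We find $\tau_0\in[0,\tau^*]$ with $G'(\tau_0)\le8\delta/\omega$. If $G'(0)<4\delta/\omega$, take $\tau_0=0$. Otherwise, bisect $[0,2L]$, maintaining an interval $[\tau,\tau']$ with

$$G'(\tau)\ge4\delta/\omega>G'(\tau').$$

Stop when $\tau'-\tau\le\omega$, and put $\tau_0=\tau$. Proposition 1(b) gives $G'(\tau_0)\le8\delta/\omega$. It also gives $\int_{\tau_0}^\infty G'\ge2\delta$, so $\tau_0<\tau^*$. This stage uses $O(\ln L)$ derivative evaluations.

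**Stage 2: Integrating back from $\rho=1$.** For $1\le i\le D$, divide each of the intervals $\tau_0+[2^{-i},2^{1-i}]$ and $\tau_0+[i,i+1]$ into 12 equal parts. Interpolate $G'$ at $D$ points of each part. Let $p$ be the resulting piecewise polynomial, extended by zero. This uses $24D^2$ derivative evaluations.

The disk centered at the midpoint of a part, with radius four times its length, lies in $\tau_0+\Omega$. Proposition 1(a) and part 3 of Theorem 1 therefore give

$$\int_{\tau_0}^\infty|G'-p|\le C2^{-D}G'(\tau_0)\le CL2^{-D}\delta.$$

Thus $\hat G(\tau)=\delta-\int_\tau^\infty p$ is within $CL2^{-D}\delta$ of $G$ on $[\tau_0,\infty)$. Let $\tau_1$ minimize $|\hat G|$ there. Comparing with $\hat G(\tau^*)$ and using (10), we get

$$|\tau_1-\tau^*|\le\eta_1:=CL2^{-D},\tag{11}$$

provided that $\eta_1<\omega$.

**Stage 3: Refining with function values.** This is a simplified form of the iteration of Brent (1975), with a uniform error bound. Suppose that $|\tau_j-\tau^*|\le\eta_j$ and $\xi_j:=128\eta_j/\omega\le1/2$. Evaluate $G(\tau_j)$, and interpolate $G'$ by a polynomial $p$ at $M$ points of $[\tau_j-\eta_j,\tau_j+\eta_j]$. Put $\hat G(\tau)=G(\tau_j)+\int_{\tau_j}^\tau p$, and let $\tau_{j+1}$ minimize $|\hat G|$ on this interval.

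On the disk of radius $\omega/2$ about $\tau_j$, we have $|G'|\le2G'(\tau^*)$. Hence $|\hat G-G|\le4\eta_jG'(\tau^*)(8\eta_j/\omega)^M$ on the interval, and $|G(\tau_{j+1})|$ is at most twice this bound. By (10),

$$|\tau_{j+1}-\tau^*|\le\eta_{j+1}:=16\eta_j(8\eta_j/\omega)^M,\qquad\text{so}\qquad\xi_{j+1}\le\xi_j^{M+1}.\tag{12}$$

**Proposition 3** *For fixed $k\ge0$, we have $N_k(\epsilon)=O(L^{2/(2k+1)})$. Moreover, $P(\epsilon)\le3\log_2L+O(1)$.*

**Proof.** The correlation error at $\tanh\tau_j$ is at most $\xi_j/\sigma_0$. Take $D=\lceil(4L)^{1/(2k+1)}\rceil$ and $M=D^2$, and perform $k$ steps of Stage 3. For small $\epsilon$, (11) gives $\xi_1\le CL^22^{-D}\le2^{-D/2}$. By (12),

$$\xi_{k+1}\le2^{-D^{2k+1}/2}\le2^{-2L}\le\sigma_0\epsilon.$$

The number of derivative evaluations is $(24+k)D^2+O(\ln L)$.

For $P$, replace Stages 1 and 2 by bisection of $[0,2L]$ according to the sign of $G$. This reaches $\xi_1\le1/2$ in $2\log_2L+O(1)$ calls. Then run Stage 3 with $M=1$ and interpolation point $\tau_j$. By (12), another $\log_2L+O(1)$ calls suffice. □

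## 4 Lower bounds on the work

We answer a method's requests as an adversary. Choose $n$ and a level $\Gamma^*\in(0,\Gamma_0(\infty))$. Announce $\mu_2=\mu_*$, $\sigma_2=\sigma_*$, and $\tilde r=2\Gamma^*/\sigma_*$. All answers are computed by (4) from an admissible function $\Gamma$, initially $\Gamma_0$. We may change $\Gamma$, provided that we preserve earlier answers. The values $f(0)$ and $f(\pm1)$ are the same for all admissible functions.

Call $|\Gamma(\kappa)-\Gamma^*|$ the *residual* at $\kappa$. By oddness, we may assume that all requests, and the output, have $\kappa\ge0$. We treat the output as one more request for a value.

At the end, Proposition 2(b) supplies an actual instance that gives the same answers. On that instance the method returns the same output, and its error is $2/\sigma_*\ge4$ times the residual there. It therefore suffices to keep that residual large.

Put $v(\kappa)=\frac12\ln(\kappa^2+3)$. Proposition 2(a) implies

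$$d\Gamma/dv\le2\quad\text{for }\kappa\ge1.\tag{13}$$

We build perturbations from the Blaschke factors

$$b_x(s)=\frac{s-x^2-3}{s+x^2+3},\qquad b_\infty=-1.$$

They satisfy $|b_x(s)|\le1$ for $\mathrm{Re}\,s\ge0$, and $b_x(\kappa^2+3)=\tanh(v(\kappa)-v(x))$.

### 4.1 A fixed number of function values

Define $\psi(d)=(2/d)\int_0^{d/2}\ln\coth t\,dt$. Then $\psi(d)\le\pi^2/(4d)$ for all $d>0$, and $\psi(d)\le\ln(11/d)$ for $d\le1$.

**Lemma 2** *Let $x_1,\dots,x_m\in[0,\infty)$, with repetitions allowed, and let $0=y_0<\dots<y_p=\infty$, where $2m+p\le n$. Let $\kappa$ be finite, with $|v(\kappa)-v(y_i)|\ge d>0$ for all $i$. There is $\Psi\in\mathcal R$ such that $\Delta_\Psi$ vanishes at every $y_i$, $\Delta_\Psi'$ vanishes at every $x_j$ to at least its multiplicity, and*

$$|\Delta_\Psi(\kappa)|\ge\frac d8\exp\big[-6(v(\kappa)+d)-n\psi(d)\big].\tag{14}$$

**Proof.** For $w_i\in[y_{i-1},y_i]$, put

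$$B=\prod_{j=1}^mb_{x_j}^2\prod_{i=1}^pb_{w_i},\qquad\Psi(s)=\frac{B(s)}{(1+s)^3}.$$

The increment $\Delta_\Psi(y_i)-\Delta_\Psi(y_{i-1})$ is continuous in $(w_1,\dots,w_p)$, including at $w_p=\infty$. Its sign is $(-1)^{p-i}$ when $w_i=y_{i-1}$, and the opposite when $w_i=y_i$. By Miranda's theorem, some choice of the $w_i$ makes all $p$ increments zero. This gives the required zeros.

Let $y_{i-1}<\kappa<y_i$. On this interval, $\Delta_\Psi'$ changes sign only at $w_i$. Hence $|\Delta_\Psi(\kappa)|$ equals the integral of $|\Delta_\Psi'|$ over one of $(y_{i-1},\kappa)$ and $(\kappa,y_i)$.

Keep only the part of that range adjacent to $\kappa$ whose length in the coordinate $v$ is $d$. There $dx\ge dv$ and $(x^2+4)^{-3}\ge e^{-6(v(\kappa)+d)}/8$. The average of $\ln\coth|v-v_0|$ over an interval of length $d$ is at most $\psi(d)$, for every $v_0$. By Jensen's inequality, the average of $|B|$ is at least $e^{-n\psi(d)}$. This proves (14). □

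**Proposition 4** *There is an absolute constant $n_0$ such that, for all $k\ge0$ and $\epsilon\in(0,1)$,*

$$\max\{2N_k(\epsilon)+k+3,\ n_0\}\ge\tfrac13(L/66)^{2/(2k+1)}.$$

*This remains true if $F_1$ is known to be Bernoulli(1/2) and $F_2$ is known to have finite support.*

**Proof.** Let $n$ be the left side. The requests, the output, and the indices $(1,0)$ and $(\infty,0)$ then form an evaluation set. All estimates below hold when $n_0$ is large enough.

Put $K=e^{4\sqrt n}$, $\Gamma^*=\Gamma_0(K)$, and $\delta_0=\Gamma_0(\infty)-\Gamma^*$. By Proposition 2(a), every admissible $\Gamma$ satisfies

$$c(1+\kappa)^{-2}\le\Gamma(\infty)-\Gamma(\kappa)\le1/\kappa.$$

In particular, $c/K^2\le\delta_0\le1/K$. The residuals at $0$, $1$ and $\infty$ are at least $\delta_0$, and any point with residual at most $\delta_0/2$ satisfies

$$e^{\sqrt n}\le\kappa\le e^{9\sqrt n}.\tag{15}$$

Set $\delta_1=e^{-66\sqrt n}$ and $\delta_{j+1}=\delta_j^{3n}$ for $j\ge1$. Then $\delta_{j+1}\le\delta_j/2$ for all $j\ge0$. We shall ensure that the $j$-th value request has residual at least $\delta_j$, for $1\le j\le k+1$.

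Derivative requests are answered without changing $\Gamma$. So is the $j$-th value request, at $\kappa$ say, if its residual is already at least $\delta_j$. Otherwise (15) holds, and we apply Lemma 2. The points $x_1,\dots,x_m$ are the earlier derivative requests. The points $y_i$ are $0$, $1$, $\infty$, and the earlier value requests.

We add $\pm\gamma\Delta_\Psi/(k+1)$ to $\Gamma$, with the sign that increases the residual at $\kappa$. Earlier answers, and hence the residuals at earlier value requests, are unchanged. There are at most $k+1$ additions, so $\Gamma$ stays admissible. It remains to check that the addition has size at least $\delta_j$ at $\kappa$. Note that $\gamma/(k+1)\ge c_2n^{-3}$.

For $j=1$, the $y_i$ are just $0$, $1$ and $\infty$, so (15) allows $d=\sqrt n/2$. Then $v(\kappa)+d\le10\sqrt n$ and $n\psi(d)\le5\sqrt n$. By (14), the size is at least $cn^{-3}e^{-65\sqrt n}\ge\delta_1$.

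For $j\ge2$, we have $|\Gamma(\kappa)-\Gamma(y_i)|\ge\delta_{j-1}/2$ for all $i$. Since $\kappa>1$ and 1 is among the $y_i$, (13) allows $d=\delta_{j-1}/4$. By (14), the size is at least

$$cn^{-3}e^{-60\sqrt n}\,\delta_{j-1}\,(\delta_{j-1}/44)^n\ge\delta_{j-1}^{2n+2}\ge\delta_j.$$

The output thus has residual at least $\delta_{k+1}$, so $\epsilon\ge\delta_{k+1}$. This gives $L\le66\sqrt n\,(3n)^k\le66(3n)^{k+1/2}$. □

**Remark 1** Suppose that a method evaluates $f$ only at points with $|\rho|\le0.9$. By (15), these requests never cause a change in $\Gamma$. They have $\kappa\le3$, so we can still use $d=\sqrt n/2$ at the output and make its residual at least $\delta_1$. For fixed $k$, such a method needs order $L^2$ derivative evaluations. This covers NI2A with any integration rule. That method evaluates $f$ at $2\sin(\pi\tilde r/6)$, which is below $0.9$ because $\tilde r<2\Gamma_0(\infty)/\sigma_*<0.87$ in our instances.

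### 4.2 An unrestricted number of function values

**Proposition 5** *With $m=P(\epsilon)$, we have $L\le C(m+2)3^m$. This also holds for the restricted instances of Proposition 4.*

**Proof.** Take $n=2m+4$ and $\Gamma^*=\Gamma_0(2)$. By Proposition 2(a), the residuals at $0$, $1$ and $\infty$ are at least an absolute constant $\delta_0\in(0,1)$. Any point with residual at most $\delta_0/2$ lies in $(1,2/\delta_0]$.

Set $\delta_1=e^{-C_2n}$, with $C_2$ large, and $\delta_{j+1}=\delta_j^3$ for $j\ge1$. Then $\delta_{j+1}=\delta_1\prod_{i=1}^j\delta_i^2$ for $j\ge0$. Put $\kappa_0=1$. Suppose that the first $j$ calls, at $\kappa_1,\dots,\kappa_j$, have residuals at least $\delta_1,\dots,\delta_j$. We change $\Gamma$ only if the next call or the output, at $\kappa$, has residual below $\delta_{j+1}$.

In that case (13) gives $|v(\kappa)-v(\kappa_i)|\ge\delta_i/4$ for $0\le i\le j$. (If $\kappa_i<1$, compare with $\kappa_0$.) Hence $|b_{\kappa_i}(\kappa^2+3)|\ge\delta_i/8$. Put

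$$A(s)=\frac{\prod_{i=0}^jb_{\kappa_i}(s)^2}{(4n+25)(1+s)^4},\qquad\Psi(s)=A(s)+2(s-3)A'(s).$$

For $\mathrm{Re}\,s\ge0$, we have $|b_x'(s)|\le2/3$ and $|s-3|\le3|1+s|$. There are at most $n$ Blaschke factors, so $\Psi\in\mathcal R$.

The function $\Delta_\Psi(x)=xA(x^2+3)$ vanishes at $0$ and $\infty$, and to second order at each $\kappa_i$. Adding $\pm\gamma\Delta_\Psi/(m+1)$ therefore preserves all answers and admissibility. With the appropriate sign, the residual at $\kappa$ becomes at least

$$cn^{-4}\prod_{i=0}^j(\delta_i/8)^2\ge\delta_1\prod_{i=1}^j\delta_i^2=\delta_{j+1}.$$

The output has residual at least $\delta_{m+1}=\exp(-C_2n3^m)$, and the result follows. □

Propositions 3, 4 and 5 yield (1):

**Corollary 1** *Fix $\sigma_0\in(0,1/16]$ and $k\ge0$. For the deterministic methods defined in Section 1, as $\epsilon\to0$,*

$$N_k(\epsilon)=\Theta\big((\ln1/\epsilon)^{2/(2k+1)}\big),\qquad P(\epsilon)=\Theta(\ln\ln1/\epsilon).$$

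## 5 Conclusion

For marginals bounded away from degeneracy, we determined the worst-case order of the number of derivative evaluations needed for rank-correlation matching with any fixed number of function values. The exponent has a simple interpretation. With $N$ derivative evaluations, one can guarantee order $\sqrt N$ correct digits. Each well-placed function value multiplies that number by order $N$, and no method in our model does better.

The results are asymptotic and the constants are not optimized, so they do not show that the method of Section 3 is faster than NI3 at practical tolerances. The lower bounds concern deterministic methods that do not inspect the probabilities of $F_2$ directly, and the support of the hard instance depends on the method and on $\epsilon$. Randomized methods, linear correlation, and the leading constant in $P(\epsilon)$ remain to be studied.
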